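# On the largest rank of a unique real $n$th order tensor decomposition with linear independence in one mode

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many rank-1 terms a unique decomposition of a real $I_1\times\cdots\times I_n$ tensor can have, when the vectors in the last mode are linearly independent and $I_n$ is unrestricted. Let $N$ be the product and $I$ the maximum of $I_1,\ldots,I_{n-1}$, and let $D=\sum_{j<n}(I_j-1)$. Complex decompositions, and generic real ones, are not unique beyond $N-D$ terms. We prove that the real maximum lies between $N-\nu-13I$ and $N-\nu+1$. Here $\nu$ is the least codimension of a space of real $I_1\times\cdots\times I_{n-1}$ tensors that contains no rank-1 tensor. As $I\to\infty$, the maximum equals $N-(1+o(1))\nu$, uniformly in the order and the other dimensions. Since $\nu\le I(I-1)/2+1$, the distance to $N$ is bounded independently of the order. For instance, unique real decompositions of size $2\times\cdots\times2\times R$ exist with $R=2^{n-1}-28$ terms for all $n\ge6$. Examples beyond $N-D$ are necessarily nongeneric. We also show that, for fixed $n$, no example exceeds $N-D$ by more than $O(\log I)$.

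**Key words.** tensor decomposition, real uniqueness, nonsingular multilinear map, trisecant lemma

**AMS subject classifications.** 15A69, 14P05, 14N07, 55N22

## 1. Introduction.

A decomposition of a real tensor of order $n\ge3$ into $R$ rank-1 terms is an expression

$$\underline{\mathbf X}=\sum_{r=1}^R\mathbf a_r^{(1)}\circ\cdots\circ\mathbf a_r^{(n)},\qquad \mathbf a_r^{(j)}\in\mathbb R^{I_j},\tag{1.1}$$

where $\circ$ is the outer product. The vectors of mode $j$ form the columns of the component matrix $\mathbf A^{(j)}$. We write $\otimes$ for the Kronecker product, $\odot$ for the Khatri–Rao product, and $\mathbf e_i$ for the standard unit vectors. A *product vector* is a nonzero Kronecker product with one factor for each mode under consideration. A choice is *generic* if it avoids a suitable proper algebraic subset.

**Definition 1.1.** *The decomposition* (1.1) *is* unique *if every real decomposition of $\underline{\mathbf X}$ into $R$ terms consists of the same rank-1 tensors.*

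Over the complex field, complex alternatives must be excluded as well.

The best known sufficient conditions for uniqueness are those of Kruskal [14] for $n=3$ and of Sidiropoulos and Bro [20] for all $n$. Far more terms can be allowed when $\operatorname{rank}(\mathbf A^{(n)})=R$. This case was treated by Jiang and Sidiropoulos [12] and De Lathauwer [8] for small orders, and by Stegeman [21] for arbitrary order. Stegeman gives a necessary and sufficient condition, a sufficient condition in terms of the rank of a matrix, and a resulting bound on $R$.

In this paper, we determine approximately the largest $R$ that any uniqueness condition of this kind could ever cover. For tensors of high order, the answer depends on the field. The next section states the results and describes the organization of the paper.

## 2. Roadmap of results.

Put $m=n-1$, fix $I_1,\ldots,I_m\ge2$, and let

$$N=\prod_{j=1}^m I_j,\qquad D=\sum_{j=1}^m(I_j-1),\qquad I=\max_{j\le m}I_j .$$

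Call a set of product vectors in $\mathbb R^N$ *exclusive* if it is linearly independent and every product vector in its span is a multiple of one of its members. Subsets of exclusive sets are exclusive. We start from the following criterion.

**Lemma 2.1** ([21, Lemma 3.1 and Theorem 4.2]). *Let $\operatorname{rank}(\mathbf A^{(n)})=R$. Then* (1.1) *is unique if and only if the $R$ columns of $\mathbf A^{(1)}\odot\cdots\odot\mathbf A^{(m)}$ form an exclusive set.*

Let $R_{\max}$ be the largest size of an exclusive set. Thus a unique decomposition with $\operatorname{rank}(\mathbf A^{(n)})=R$ exists exactly when $R\le\min(R_{\max},I_n)$. Since $R_{\max}\le N$, we study the *deficiency*

$$\delta=N-R_{\max}.$$

Two thresholds are known. The first belongs to the sufficient condition of [21, Corollary 4.5], which asks that a matrix $\mathbf U^{(n-1)}$ with $\binom R2$ columns have full column rank. Its rows come from quadratic forms that vanish on all product vectors. Hence, the condition requires

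$$\binom R2\le\binom{N+1}2-\prod_{j=1}^m\binom{I_j+1}2 ,$$

which is the bound (5.4) of [21] in closed form. See [13, 6] for later work on the generic behavior of this test. As $\binom{N+1}2-\binom R2\le N(N-R+1)$, the test can succeed only if

$$N-R\ \ge\ \prod_{j=1}^m\frac{I_j+1}2-1 .\tag{2.1}$$

The second threshold is geometric. The complex product vectors form a projective variety of dimension $D$, the Segre variety. By the trisecant lemma [5, Proposition 2.6], the span of $R\le N-D-1$ generic points of this variety contains no other point of it. Therefore,

$$\delta\le D+1.\tag{2.2}$$

If $R>N-D$, then every complex subspace of dimension $R$ meets the variety in infinitely many points. Complex uniqueness is then impossible. For $I_n=R$, this is also the range in which (1.1) has more free parameters, namely $R(D+R)$, than the tensor has entries.

The closest earlier results concern the real case at this second threshold. Angelini, Bocci, and Chiantini [1] give an open set of decompositions with $R=N-D$ that are unique over $\mathbb R$ but not over $\mathbb C$. Ranestad, Seigal, and Wang [17] analyze the case $R=N-D$ systematically. They also show that random real decompositions with $R>N-D$ are unique with probability zero. These results leave open how far particular real decompositions can go.

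We show that this is governed by the number

$$\nu=\min\{\operatorname{codim}\mathcal L:\ \mathcal L\subseteq\mathbb R^N\text{ is a subspace without product vectors}\}.$$

Equivalently, $\nu$ is the least $k$ for which there is a *nonsingular* multilinear map $\mathbb R^{I_1}\times\cdots\times\mathbb R^{I_m}\to\mathbb R^k$, that is, one that vanishes only when an argument is zero. Nonsingular bilinear maps are a classical subject [19], and they are known to be related to typical real ranks [23].

**Theorem 2.2.** *Let $n\ge3$ and $I_1,\ldots,I_{n-1}\ge2$.*

(i) *We have $\nu-1\le\delta\le\nu+13I$. In particular, $\delta\le I(I-1)/2+13I+1$ for every order $n$.*

(ii) *We have $\delta\ge D-C_n\log I$, where $C_n$ depends only on $n$.*

(iii) *As $I\to\infty$, we have $\delta/\nu\to1$, uniformly in $n$ and in the other dimensions.*

For bounded dimensions, the gap $N-R$ must therefore grow exponentially in $n$ for the test of [21], and linearly in $n$ for complex uniqueness. For real uniqueness it can stay bounded.

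The construction behind (i) combines two systems of equations. The first has only $O(I)$ equations, but inside a prescribed box its real zeros are isolated and nearly form a basis. That a few multi-affine equations can have exponentially many isolated real zeros was observed by Basu and Perrucci [3, Example 2.2]. We need linear independence and an exact count, which we obtain by a different method. The second system has about $\nu$ equations and removes all real solutions outside the box. The two are joined by a theorem of Lovász [15] on generic sections of families of subspaces.

In section 3 we prove the lower bounds on $\delta$. In section 4 we construct the first system. In section 5 we construct the decompositions and prove Theorem 2.2. Section 6 contains a discussion.

## 3. Necessary conditions for real uniqueness.

We begin with two elementary facts.

**Lemma 3.1.** *We have $\delta\ge\nu-1$.*

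*Proof.* If $\mathbf p_1,\ldots,\mathbf p_R$ is exclusive, then $\{\sum_r d_r\mathbf p_r:\sum_r d_r=0\}$ has dimension $R-1$ and contains no product vector. ∎

**Lemma 3.2.** *The number $\nu$ does not increase when a mode is deleted or a dimension is reduced. Moreover, $I\le\nu\le I(I-1)/2+1$.*

*Proof.* A nonsingular map stays nonsingular when an argument is fixed at a nonzero vector or restricted to a subspace. This gives the first claim and $\nu\ge I$.

For the upper bound we use Clifford multiplication, as in the Hurwitz–Radon construction [19]. Embed each $\mathbb R^{I_j}$ in $\mathbb R^I$ and multiply the $m$ vectors in the Clifford algebra of Euclidean $\mathbb R^I$. Products of unit vectors lie in the group $\mathrm{Pin}(I)$. This is a manifold of dimension $g=I(I-1)/2$ that does not contain zero. For a linear map from the algebra to $\mathbb R^{g+1}$, vanishing at a given group element imposes $g+1$ independent conditions. Hence, almost every such map has no zero on the group. Its composition with the product is nonsingular. ∎

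The next result shows that $\nu$ is close to $D$ when the order is fixed. For bilinear maps, bounds of this type follow from work of Astey [2] and Davis [7]. Like them, we use an Euler class in a generalized cohomology theory. The result is needed only for parts (ii) and (iii) of Theorem 2.2.

**Theorem 3.3.** *We have $\nu\ge D-C_n\log I$, where $C_n$ depends only on $n$.*

We use the following known facts. Let $E$ be Morava $E$-theory of height $m$ at the prime 2, which is complex oriented and 2-periodic. Put $A=E^0((\mathbb{RP}^\infty)^m)$. Let $x_j\in A$ be the Euler class of the complexification of the $j$th tautological line bundle $L_j$. Let $\Delta\in A$ be the product of the Euler classes of the complexifications of $\bigotimes_{j\in S}L_j$, over all nonempty $S\subseteq\{1,\ldots,m\}$.

* The ring $A$ is Noetherian, and $E^1((\mathbb{RP}^\infty)^m)=0$; see [11, section 5].
* The ring $A$ has a quotient $\Gamma$, Drinfeld's ring of level structures, with $A[\Delta^{-1}]=\Gamma[\Delta^{-1}]$. It is a regular local ring of dimension $m$, with maximal ideal $\mathfrak m=(x_1,\ldots,x_m)$. Both $2$ and $\Delta$ are nonzero elements of $\mathfrak m$. See [9, Proposition 4.3] and [22, section 7].

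In particular, a fixed power of $\Delta$ annihilates the kernel of $A\to\Gamma$.

*Proof of Theorem 3.3.* Let $t=\lceil C\log I\rceil$, where $C$ is sufficiently large in terms of $n$. Deleting all modes with $I_j<2t$ lowers $D$ by at most $2nt$. By Lemma 3.2, we may therefore assume that all $I_j\ge2t$, and that $m\ge1$ modes remain. All constants below can be chosen to work for every $m<n$.

Let $2^s$ be the least power of two with $2^s\ge nt$. Let $\lambda_j$ be the largest multiple of $2^s$ such that $q_j=\lambda_j+t\le I_j/2$, and put $\lambda=\sum_j\lambda_j$. Then $2\lambda\ge D-O(n^2t)$, so it suffices to prove $\nu>2\lambda$.

*Step 1: reduction to an ideal membership.* Put

$$M_j=\prod_{i\le j}\mathbb{RP}^{2q_i-1}\times(\mathbb{RP}^\infty)^{m-j},\qquad A_j=A/(x_1^{q_1},\ldots,x_j^{q_j}).$$

Call an $A$-module *negligible* if it is annihilated by a power of $\Delta$ whose exponent is bounded in terms of $m$ alone. We claim that $A_j\to E^0(M_j)\oplus E^1(M_j)$ has negligible kernel and cokernel. For $j=0$ it is an isomorphism.

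Up to homotopy, $M_j$ is the sphere bundle of $q_j$ copies of $L_j\otimes\mathbb C$ over $M_{j-1}$. By the Gysin sequence, $E^*(M_j)$ contains the cokernel of multiplication by $x_j^{q_j}$ on $E^*(M_{j-1})$, and the quotient is the shifted kernel of that multiplication. By induction, this cokernel and kernel agree with those on $A_{j-1}$ up to negligible modules. On $A_{j-1}$ the cokernel is $A_j$. The kernel is negligible, because $x_1^{q_1},\ldots,x_m^{q_m}$ is a regular sequence in $\Gamma$. This proves the claim.

Suppose $\nu\le2\lambda$. A nonsingular map to $\mathbb R^{2\lambda}$ gives a nowhere vanishing section of $\lambda$ copies of $L_1\otimes\cdots\otimes L_m\otimes\mathbb C$ over $M_m$. The Euler class $z$ of this line bundle then satisfies $z^\lambda=0$ on $M_m$. By the claim, there is a constant $c=c(m)$ with

$$\Delta^c z^\lambda\in\mathfrak a:=(x_1^{q_1},\ldots,x_m^{q_m})\subseteq\Gamma.\tag{3.1}$$

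*Step 2: the membership fails.* We have $z\equiv\sum_jx_j$ modulo $\mathfrak m^2$. Hence $z=\sum_jy_j$, where $y_j$ is a unit multiple of $x_j$. Expand $z^\lambda$ in the $y_j$. Modulo $\mathfrak a$, we need only the exponents $\lambda_j+\beta_j$ with all $\beta_j<t$ and $\sum_j\beta_j=0$. These satisfy $|\beta_j|<2^s$.

Write $s_2$ for the sum of binary digits. The corresponding multinomial coefficient has 2-adic valuation

$$\sum_js_2(\lambda_j+\beta_j)-s_2(\lambda).$$

Since $2^s$ divides $\lambda_j$, we have $s_2(\lambda_j+\beta_j)>s_2(\lambda_j)$ for $\beta_j>0$. For $\beta_j<0$, we have

$$s_2(\lambda_j+\beta_j)=s_2(\lambda_j-2^s)+s_2(2^s+\beta_j)\ge s_2(\lambda_j).$$

The valuation therefore attains its minimum $e\le m\log_2I$ only when all $\beta_j=0$. It follows from (3.1) that

$$\Delta^c2^e\big(y_1^{\lambda_1}\cdots y_m^{\lambda_m}+w\big)\in\mathfrak a\qquad\text{for some }w\in\mathfrak m^{\lambda+1}.\tag{3.2}$$

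The associated graded ring of $\Gamma$ is a polynomial ring in the initial forms $Y_j$ of the $y_j$. The $Y_j^{q_j}$ form a regular sequence, so they generate the ideal of initial forms of $\mathfrak a$. The initial form of (3.2) is $Y_1^{\lambda_1}\cdots Y_m^{\lambda_m}$ times the initial form of $\Delta^c2^e$. The latter is nonzero and has degree $O_m(\log I)$, which is less than $t$ for large $C$. The product is thus not in $(Y_1^{q_1},\ldots,Y_m^{q_m})$, a contradiction. ∎

## 4. Multi-affine equations with many independent zeros.

For $\mathbf v\in\mathbb R^q$, put $\hat{\mathbf v}=(1,\mathbf v^T)^T$. If $\mathbf x=(\mathbf v_1,\ldots,\mathbf v_l)$ has one block for each of several modes, put $\hat{\mathbf x}=\hat{\mathbf v}_1\otimes\cdots\otimes\hat{\mathbf v}_l$. These are the product vectors with first entry 1. A matrix $\mathbf F$ defines the *multi-affine map* $F(\mathbf x)=\mathbf F\hat{\mathbf x}$.

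The aim of this section is the following result. Its point is that the number of equations does not depend on the number of modes.

**Proposition 4.1.** *Let $J\ge2$ and $k=12J$. Consider modes of dimensions $b,c_1,\ldots,c_l$, with $2\le c_i\le J$. Suppose that, for some $l_0\le l$,*

$$D_0=\sum_{i\le l_0}(c_i-1)\in[4J,5J],\qquad b=k-D_0 .$$

*Let $O$ be an open neighborhood of the origin, contained in a compact set $K$. Then there is a multi-affine map with $k$ components that has exactly $bc_1\cdots c_l-k$ zeros $\mathbf x_r$ in $K$, such that all $\mathbf x_r$ lie in $O$ and the $\hat{\mathbf x}_r$ are linearly independent.*

With more unknowns than equations, an isolated zero must be singular. We use the simplest kind of singularity.

**Definition 4.2.** *A zero of a smooth map $F:\mathbb R^d\to\mathbb R^k$ is a* fold *with* normal *$\mathbf h\ne\mathbf 0$ if the Jacobian there has rank $k-1$ and is annihilated by $\mathbf h^T$, and the Hessian of $\mathbf h^TF$ is positive definite on the null space of the Jacobian.*

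The last requirement is empty if $d=k-1$. We record two properties.

(F1) Let $[\mathbf P^T|\mathbf h]$ be a nonsingular $k\times k$ matrix. At a fold with normal $\mathbf h$, the map $\mathbf PF$ is a submersion, and $\mathbf h^TF$ has a nondegenerate local minimum on $\{\mathbf PF=\mathbf 0\}$. Conversely, a zero with these two properties is a fold with normal $\mathbf h-\mathbf P^T\boldsymbol\lambda$, where $\boldsymbol\lambda$ is the Lagrange multiplier.

(F2) If $\mathbf B$ is a smooth nonsingular matrix function, then a fold $\mathbf x$ of $F$ is a fold of $\mathbf BF$, with normal $\mathbf B(\mathbf x)^{-T}\mathbf h$. Indeed, the additional terms in the Hessian vanish on the null space of the Jacobian.

Fix $M\ge2$. A multi-affine map on $\mathbb R^d$, given by a $k\times W$ matrix, is *admissible* if it has the following properties.

(a) It has exactly $W-k$ zeros $\mathbf x_r$ in $[-M,M]^d$. They lie in $(-2,2)^d$, and the $\hat{\mathbf x}_r$ are linearly independent.

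(b) Each $\mathbf x_r$ is a fold, with normal $\mathbf h_r$.

(c) There are $k(J-1)$ disjoint pairs of these zeros such that the two normals in each pair are not proportional.

**Lemma 4.3.** *An admissible map exists for the dimensions $b,c_1,\ldots,c_{l_0}$.*

*Proof.* Here $d=k-1$. Put $N_0=c_1\cdots c_{l_0}>4J$ and $W=bN_0$. Since $b\ge7J$, we have $W-k\ge2k(J-1)$ and $W-k\ge N_0$.

Choose $W-k$ generic points $\mathbf x_r=(\mathbf u_r,\mathbf y_r)$ in $(-2,2)^d$, where $\mathbf u_r$ is the first block. Let the null space of $\mathbf F$ be the span $\mathcal L$ of the $\hat{\mathbf x}_r$. The trisecant lemma gives (a).

Let $\mathcal T_r$ be the $k$-dimensional span of $\hat{\mathbf x}$ and its first partial derivatives at $\mathbf x_r$. Each of the other $W-k-1$ generic product vectors raises the dimension by one, so $\mathcal L+\mathcal T_r$ is a hyperplane. Hence the Jacobian has rank $k-1$, which gives (b). This hyperplane is the null space of $\mathbf h_r^T\mathbf F$.

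By symmetry, the generic dimension of $\mathcal L+\mathcal T_r+\mathcal T_{r'}$ is the same for all $r\ne r'$. If two normals were proportional, a single hyperplane would thus contain every $\mathcal T_r$. This is impossible, since $\mathcal T_r\supseteq\mathbb R^b\otimes\hat{\mathbf y}_r$ and the $\hat{\mathbf y}_r$ span $\mathbb R^{N_0}$. This gives (c). ∎

We now add a mode of dimension $q+1$. The number of zeros has to grow from $W-k$ to $(q+1)W-k$. Splitting each zero into $q+1$ zeros leaves a shortage of $qk$, so we split $qk$ of them into $q+2$ zeros.

**Lemma 4.4.** *If an admissible map exists for some modes, then one exists after adding a mode of dimension $q+1$, where $1\le q\le J-1$.*

*Proof.* Let $F$ be admissible, and denote the new variable by $\mathbf v\in[-M,M]^q$. Split $\mathbb R^k$ into $6J$ blocks of size two, and write $\mathbf h_{r,s}$ for block $s$ of $\mathbf h_r$. After multiplying $F$ by a generic constant matrix, all $\mathbf h_{r,s}$ are nonzero. Moreover, $\mathbf h_{r,s}$ and $\mathbf h_{r',s}$ are then independent for all $s$ and each pair $(r,r')$ in (c).

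*Step 1: model functions.* Put $\sigma_0=v_1+\cdots+v_q$ and $\sigma_i=v_i$ for $1\le i\le q$. Let $\beta_1,\ldots,\beta_{6J}$ consist of the functions $\sigma_i+qM+a$, for $0\le i\le q$ and $1\le a\le6$, followed by copies of the constant 1. They are positive on the cube. Define

$$\mathbf B(\mathbf v)=\operatorname{diag}(\beta_1\mathbf I_2,\ldots,\beta_{6J}\mathbf I_2),\qquad \mathcal P=\Big\{\sum_s\alpha_s/\beta_s:\ \alpha_s\text{ affine in }\mathbf v\Big\}.$$

For each $r$, the function $\mathbf h_r^T\mathbf B^{-1}g$ ranges over $\mathcal P$ as $g$ ranges over the affine maps $\mathbb R^q\to\mathbb R^k$.

Let $\theta(t)=\prod_{a=1}^6(t+qM+a)$. By partial fractions, $\mathcal P$ contains $p(\sigma_i)/\theta(\sigma_i)$ for every polynomial $p$ of degree at most six. In particular, for $0\le j\le q$, it contains

$$\phi_j=\sum_{i\in\{0,j\}}\frac{\sigma_i^2(\sigma_i-1)^2(2\sigma_i-1)^2}{\theta(\sigma_i)}+\sum_{i\notin\{0,j\}}\frac{\sigma_i^2(\sigma_i-1)^2}{\theta(\sigma_i)} .$$

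These functions are nonnegative on the cube, with zero sets

$$Z_0=\{\mathbf 0,\mathbf e_1,\ldots,\mathbf e_q\},\qquad Z_j=Z_0\cup\{\mathbf e_j/2\}\quad(j\ge1).$$

The Hessian is positive definite at each zero. Also, $\mathcal P$ interpolates arbitrary values on $Z_j$. For this, use the functions $1$ and $v_i/\theta(v_i)$, together with $v_j(v_j-1)/\theta(v_j)$ if $j\ge1$.

*Step 2: choice of the splittings.* We assign to each $r$ a type $j(r)\in\{0,\ldots,q\}$ and an affine map $g_r$, such that $f_r=\mathbf B^{-1}g_r$ satisfies $\mathbf h_r^Tf_r=\phi_{j(r)}$. We require that exactly $k$ zeros have each type $j\ge1$, and that for each such $j$ the vectors

$$f_r(\mathbf e_j)-f_r(\mathbf e_j/2),\qquad j(r)=j,\tag{4.1}$$

are linearly independent.

To arrange this, note that we may add to block $s$ of $g_r$ any affine function times a vector orthogonal to $\mathbf h_{r,s}$. This leaves $\mathbf h_r^Tf_r$ unchanged. In this way, the vector (4.1) can be shifted by any element of $\mathcal V_r=\bigoplus_s\mathbf h_{r,s}^{\perp}$.

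For a pair in (c) we have $\mathcal V_r+\mathcal V_{r'}=\mathbb R^k$. Hence, for any given proper subspace, one member of the pair can supply a vector (4.1) outside it. We choose the $qk$ vectors one at a time, each from a new pair. All other zeros receive type 0.

*Step 3: the perturbation.* Since the $\hat{\mathbf x}_r$ are independent, the affine maps $G(\mathbf x_r,\cdot)$ of a multi-affine map $G(\mathbf x,\mathbf v)$ can be prescribed independently. Choose $G_0$ with $G_0(\mathbf x_r,\cdot)=g_r$. For $(G,\varepsilon)$ near $(G_0,0)$, put

$$F^+(\mathbf x,\mathbf v)=\mathbf B(\mathbf v)F(\mathbf x)+\varepsilon G(\mathbf x,\mathbf v),\qquad \tilde F=\mathbf B^{-1}F^+ .$$

The map $F^+$ is multi-affine. Fix small disjoint balls around the $\mathbf x_r$. By compactness, for small $\varepsilon$, every zero of $F^+$ in $[-M,M]^{d+q}$ has $\mathbf x$ in one of these balls.

Choose $\mathbf P_r$ as in (F1). For fixed $\mathbf v$, minimize $\mathbf h_r^T\tilde F(\mathbf x,\mathbf v)$ over the $r$th ball, subject to $\mathbf P_r\tilde F(\mathbf x,\mathbf v)=\mathbf 0$. At $\varepsilon=0$, the unique minimizer is $\mathbf x_r$, it is nondegenerate, and the minimum is zero. By the implicit function theorem, a unique nondegenerate minimizer persists for small $\varepsilon$, uniformly in $\mathbf v$, and depends smoothly on $(\mathbf v,G,\varepsilon)$.

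The minimum can thus be written as $\varepsilon\mu_r(\mathbf v,G,\varepsilon)$ with $\mu_r$ smooth. Since $\mathbf h_r^T$ annihilates the Jacobian of $F$ at $\mathbf x_r$,

$$\mu_r(\mathbf v,G,0)=\mathbf h_r^T\mathbf B(\mathbf v)^{-1}G(\mathbf x_r,\mathbf v).\tag{4.2}$$

In particular, $\mu_r(\cdot,G_0,0)=\phi_{j(r)}$. For $(G,\varepsilon)$ near $(G_0,0)$, the function $\mu_r$ is therefore positive outside small balls around the points $\mathbf z\in Z_{j(r)}$. In each of these balls it has a unique minimizer, which is nondegenerate. Denote the minimum value by $\tau_{r,\mathbf z}(G,\varepsilon)$.

The functions $\tau_{r,\mathbf z}$ are smooth and vanish at $(G_0,0)$. By (4.2), their joint derivative with respect to $G$ at this point is

$$\dot G\mapsto\big(\mathbf h_r^T\mathbf B(\mathbf z)^{-1}\dot G(\mathbf x_r,\mathbf z)\big)_{r,\mathbf z}.$$

This map is surjective, by the independence of the $\hat{\mathbf x}_r$ and the interpolation property of $\mathcal P$. The implicit function theorem now gives $G(\varepsilon)\to G_0$ for which all $\tau_{r,\mathbf z}$ vanish.

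Take $G=G(\varepsilon)$ with $\varepsilon>0$ small. Then $F^+$ has exactly one zero for each $(r,\mathbf z)$, and no other zeros in the cube. This zero tends to $(\mathbf x_r,\mathbf z)$ as $\varepsilon\to0$. The number of zeros is $(q+1)(W-k)+qk=(q+1)W-k$.

*Step 4: admissibility.* At each new zero, $\mathbf h_r^T\tilde F$ has a nondegenerate minimum on $\{\mathbf P_r\tilde F=\mathbf 0\}$, jointly in $(\mathbf x,\mathbf v)$. Indeed, its Hessian for fixed $\mathbf v$ is positive definite, and the Schur complement is $\varepsilon$ times the Hessian of $\mu_r$. By (F1) and (F2), the zero is a fold of $F^+$. This gives (b).

The Lagrange multiplier tends to zero with $\varepsilon$, so the normal tends to $\mathbf B(\mathbf z)^{-1}\mathbf h_r$. Taking $\mathbf z=\mathbf 0$ for both members of each old pair gives (c).

It remains to prove linear independence. Let $\boldsymbol\Pi$ be a projection onto the span of the $\hat{\mathbf x}_r$. At a new zero we have $F(\mathbf x)=-\varepsilon\mathbf B(\mathbf v)^{-1}G(\mathbf x,\mathbf v)$. Hence, the images of the new product vectors under the linear map $(\boldsymbol\Pi\otimes\mathbf I,\,-\varepsilon^{-1}\mathbf F\otimes\mathbf I)$ converge to

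$$\big(\hat{\mathbf x}_r\otimes\hat{\mathbf z},\ f_r(\mathbf z)\otimes\hat{\mathbf z}\big),\qquad\mathbf z\in Z_{j(r)}.\tag{4.3}$$

Consider a vanishing linear combination of (4.3). By the first component, all coefficients vanish for $r$ of type 0. For $r$ of type $j\ge1$, they are $d_r,-2d_r,d_r$ at $\mathbf 0,\mathbf e_j/2,\mathbf e_j$, and zero elsewhere. The part of the second component that belongs to the coordinate $v_j$ then reads

$$\sum_{j(r)=j}d_r\big(f_r(\mathbf e_j)-f_r(\mathbf e_j/2)\big)=\mathbf 0 .$$

By (4.1), all $d_r$ vanish. The vectors (4.3) are thus independent, and so are the new product vectors for small $\varepsilon$. This gives (a). ∎

*Proof of Proposition 4.1.* Choose $\eta>0$ and $M\ge2$ such that $\eta(-2,2)^d\subseteq O$ and $K\subseteq\eta[-M,M]^d$. Lemmas 4.3 and 4.4 give an admissible map $F$ for all the modes. The map $\mathbf x\mapsto F(\mathbf x/\eta)$ has the required properties, since rescaling $\mathbf x$ multiplies $\hat{\mathbf x}$ by a fixed nonsingular diagonal matrix. ∎

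## 5. Unique real decompositions of large rank.

Proposition 4.1 says nothing about zeros outside $K$, or about product vectors with first entry zero. To remove these, we enlarge each wanted zero to a family of positive dimension. We then cut the families down to curves by equations that have no unwanted real solutions, and select points on the curves.

### 5.1. Two lemmas on general position.

For subspaces $\mathcal A_1,\ldots,\mathcal A_Q$ of $\mathbb R^N$, write $\mathcal A_S=\sum_{r\in S}\mathcal A_r$.

**Lemma 5.1** (Lovász [15]; see also [18]). *Suppose that all $\dim\mathcal A_r>c$. For a generic subspace $\mathcal H$ of codimension $c$,*

$$\dim\sum_{r=1}^Q(\mathcal A_r\cap\mathcal H)\ \ge\ \min\sum_{i=1}^p(\dim\mathcal A_{S_i}-c),$$

*where the minimum is over all partitions of $\{1,\ldots,Q\}$ into nonempty sets $S_1,\ldots,S_p$.*

Lovász proves this, with equality, for $c=1$. The stated inequality follows by applying his theorem $c$ times.

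The second lemma adapts the classical tangent line proof of the trisecant lemma to a union of real curves. An *arc* is an analytic semialgebraic map on an open interval.

**Lemma 5.2.** *Let $Z\subset\mathbb R^N$ be a semialgebraic set of dimension one, all of whose vectors have first entry 1. Let $\gamma_1,\ldots,\gamma_R$ be arcs in $Z$, not necessarily distinct, and let $\mathcal C_i$ be the linear span of $\gamma_i$. Suppose that $\dim\mathcal C_S\ge|S|+2$ for all nonempty $S$. Then there are linearly independent points $\gamma_1(t_1),\ldots,\gamma_R(t_R)$ whose span contains no other point of $Z$.*

*Proof.* Rado's theorem [16] states that a family of subspaces has independent representatives if every $s$ of them span at least $s$ dimensions. It applies to $\mathcal C_1,\ldots,\mathcal C_R,\mathcal C_i$ for each $i$. By multilinearity of the exterior product, the representatives can be taken on the arcs. By analyticity, there is then an open box of parameters $\mathbf t$ on which the points $\gamma_i(t_i)$ are independent and their span contains none of the $\mathcal C_i$.

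Suppose that the span contains a further point of $Z$ for every $\mathbf t$ in this box. By semialgebraic choice and cell decomposition [4], on a smaller box there is a smooth map

$$\mathbf z(\mathbf t)=\sum_{i\in S}d_i(\mathbf t)\gamma_i(t_i)\in Z,$$

with $S$ fixed and all $d_i(\mathbf t)\ne0$. The normalization of the first entry gives $|S|\ge2$.

Let $\Lambda(\mathbf t)$ be the span of the $\gamma_i(t_i)$ with $i\in S$. If $\gamma_i'(t_i)\in\Lambda(\mathbf t)$ held on an open set for some $i\in S$, then $\Lambda$ would be locally independent of $t_i$ and would contain $\mathcal C_i$. After shrinking the box, we may thus assume that $\gamma_i'(t_i)\notin\Lambda(\mathbf t)$ for all $i\in S$.

The Jacobian of $\mathbf z$ has rank at most one, and $\partial\mathbf z/\partial t_i\equiv d_i\gamma_i'(t_i)$ modulo $\Lambda$. Hence, the space

$$\Lambda^+(\mathbf t)=\Lambda(\mathbf t)+\mathbb R\gamma_i'(t_i)$$

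has dimension $|S|+1$ and is the same for all $i\in S$.

Given $i\in S$, choose $i'\in S$ with $i'\ne i$. The vectors $\gamma_l(t_l)$, $l\in S$, together with $\gamma_{i'}'(t_{i'})$, form a basis of $\Lambda^+$. Their derivatives with respect to $t_i$ lie in $\Lambda^+$. It follows that $\Lambda^+$ is constant on the box. It therefore contains $\mathcal C_S$, which contradicts $\dim\mathcal C_S\ge|S|+2$. ∎

### 5.2. The construction.

We allow a few modes to be large, since this is needed for Theorem 2.2(iii).

**Theorem 5.3.** *Let $J\ge2$ be an integer, and put $\nu'=\max\big(\nu,\ \sum_{j\le m:\,I_j>J}(I_j-1)\big)$. Then $\delta\le\nu'+13J$.*

*Proof.* By (2.2), we may assume that $D\ge\nu'+13J$.

*Step 1: grouping the modes.* Among the modes with $I_j\le J$, set aside some whose values $I_j-1$ have sum $D_0\in[4J,5J]$. Put $k=12J$ and $b=k-D_0\ge7J$.

Form group 1 from the remaining modes. Start with all modes that have $I_j>J$, and add others until the sum $D_1$ of the $I_j-1$ first reaches $b+\nu'$. Then $\kappa=D_1-b$ satisfies

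$$\nu\le\kappa\le\nu'+J-2 .\tag{5.1}$$

Group 2 consists of all other modes, including those set aside. Let $N_1$ and $N_2$ be the products of the dimensions in the two groups, so that $N=N_1N_2$. We write product vectors with first entry 1 as $\hat{\mathbf z}\otimes\hat{\mathbf y}$, where $\mathbf z\in\mathbb R^{D_1}$ belongs to group 1.

Group 1 has at least three modes, so $N_1\ge2D_1$. Consequently,

$$e:=N_1-b\ge2(\kappa+2),\qquad k\le2b-3 .\tag{5.2}$$

*Step 2: confining the real solutions.* Since $\kappa\ge\nu$, some $\kappa\times N$ matrix $\boldsymbol\Phi$ has no product vector in its null space. This property is open. We may thus assume that the Jacobian of $\mathbf z\mapsto\boldsymbol\Phi(\hat{\mathbf z}\otimes\hat{\mathbf 0})$ at the origin has rank $\kappa$.

Let $\mathbf H_0$ be $\boldsymbol\Phi$ with its first column replaced by zero. This leaves the Jacobian unchanged. The null space of $\mathbf H_0$ contains $\hat{\mathbf 0}\otimes\hat{\mathbf 0}$, but no product vector with first entry zero. The unit product vectors form a compact set, so there is a $\rho>0$ such that, for all $\mathbf H$ near $\mathbf H_0$,

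$$\text{every product vector in }\ker\mathbf H\text{ is a multiple of some }\hat{\mathbf z}\otimes\hat{\mathbf y}\text{ with }\|\mathbf z\|,\|\mathbf y\|\le\rho.\tag{5.3}$$

Choose a $(b-1)\times D_1$ matrix $\mathbf P$ whose rows, together with the rows of the Jacobian, are independent. Let $\mathbf L_0$ be the $b\times N_1$ matrix with $\mathbf L_0\hat{\mathbf z}=(1,(\mathbf{Pz})^T)^T$. For $\mathbf L$ near $\mathbf L_0$ and $\|\mathbf z\|\le\rho$, the vector $\mathbf L\hat{\mathbf z}$ is a nonzero multiple of $\hat{\mathbf u}$ for a unique $\mathbf u=u_{\mathbf L}(\mathbf z)\in\mathbb R^{b-1}$. Moreover, $\|\mathbf u\|\le\rho'$ for a fixed $\rho'>0$. Let

$$K=\{(\mathbf u,\mathbf y):\|\mathbf u\|\le\rho',\ \|\mathbf y\|\le\rho\}.$$

By the implicit function theorem, there are an open neighborhood $O\subseteq K$ of the origin and fixed neighborhoods of $\mathbf L_0$ and $\mathbf H_0$ with the following property. For all $\mathbf L$ and $\mathbf H$ in these neighborhoods and all $(\mathbf u,\mathbf y)\in O$, the system

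$$u_{\mathbf L}(\mathbf z)=\mathbf u,\qquad\mathbf H(\hat{\mathbf z}\otimes\hat{\mathbf y})=\mathbf 0\tag{5.4}$$

has a real solution $\mathbf z$.

*Step 3: the curves.* Apply Proposition 4.1 to an auxiliary mode of dimension $b$ and the modes of group 2, with these $O$ and $K$. We obtain a matrix $\mathbf F$ and $Q=bN_2-k$ zeros $(\mathbf u_r,\mathbf y_r)\in O$. Next, choose $\mathbf L$ and then $\mathbf H$ generically in the neighborhoods of Step 2. Define

$$\mathcal A_r=\{\mathbf w\otimes\hat{\mathbf y}_r:\ \mathbf w\in\mathbb R^{N_1},\ \mathbf{Lw}\in\mathbb R\hat{\mathbf u}_r\},\qquad\mathcal C_r=\mathcal A_r\cap\ker\mathbf H .$$

For each $r$ we have $\mathcal C_r=\mathcal E_r\otimes\hat{\mathbf y}_r$, where $\mathcal E_r\subset\mathbb R^{N_1}$ is a generic subspace of codimension $b-1+\kappa=D_1-1$. By Bertini's theorem, such a subspace meets the Segre variety of group 1 in a smooth irreducible complex curve that spans it [10, Theorem 17.16 and Proposition 18.10].

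By (5.4), this curve has a real point with first entry 1. A real arc through that point is Zariski dense in the curve. Hence, $\mathcal C_r$ is spanned by an arc of product vectors with first entry 1.

Let $Z$ be the set of all real product vectors with first entry 1 in $\bigcup_r\mathcal C_r$. It is semialgebraic of dimension one. We claim that

$$\text{every real product vector in }\textstyle\sum_r\mathcal C_r\text{ is a multiple of a point of }Z.\tag{5.5}$$

Such a vector is annihilated by both $\mathbf H$ and $\mathbf F(\mathbf L\otimes\mathbf I)$. By (5.3), we may scale it to $\hat{\mathbf z}\otimes\hat{\mathbf y}$ with $(u_{\mathbf L}(\mathbf z),\mathbf y)\in K$. This point is a zero of $F$, and so it equals some $(\mathbf u_r,\mathbf y_r)$. The vector then lies in $\mathcal C_r$, which proves (5.5).

*Step 4: counting dimensions.* For nonempty $S\subseteq\{1,\ldots,Q\}$, let $w_S$ be the dimension of the span of the $\hat{\mathbf y}_r$ with $r\in S$. The null space of $\mathbf L$ has dimension $e$, and the vectors $\hat{\mathbf u}_r\otimes\hat{\mathbf y}_r$ are independent. Therefore,

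$$\dim\mathcal A_S=e\,w_S+|S| .\tag{5.6}$$

For $r\in S$, the span of the $\hat{\mathbf u}_s\otimes\hat{\mathbf y}_s$, $s\in S$, meets $\mathbb R^b\otimes\hat{\mathbf y}_r$ in dimension one. Otherwise $F$ would vanish on a line through $(\mathbf u_r,\mathbf y_r)$. Both spaces lie in a common space of dimension $bw_S$, so

$$|S|\le bw_S-(b-1).$$

Sum this over a partition $S_1,\ldots,S_p$ of $\{1,\ldots,Q\}$. With (5.2), we obtain

$$\sum_iw_{S_i}-N_2\ \ge\ \frac{(b-1)p-k}b\ \ge\ p-2-\frac{p-3}b .$$

It follows that the left-hand side is at least $(p-1)/2$. For $p\ge3$ this holds because $b\ge2$, and for $p=1,2$ because the left-hand side is an integer. Put $c=\kappa+2$. Then (5.6) and (5.2) give

$$\sum_i(\dim\mathcal A_{S_i}-c)\ \ge\ N-k-c+(p-1)\Big(\frac e2-c\Big)\ \ge\ N-k-c=:R .\tag{5.7}$$

*Step 5: selecting the points.* Let $\mathcal H'$ be a generic subspace of codimension two. Apply Lemma 5.1 to the $\mathcal A_r$, with $\mathcal H=\ker\mathbf H\cap\mathcal H'$. By (5.7), the spaces $\mathcal C_r\cap\mathcal H'$ span at least $R$ dimensions. Choose $R$ independent vectors from their union, the $i$th from $\mathcal C_{r(i)}\cap\mathcal H'$.

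For nonempty $S\subseteq\{1,\ldots,R\}$, the space $\sum_{i\in S}\mathcal C_{r(i)}$ meets $\mathcal H'$ in dimension at least $|S|$. As $\mathcal H'$ is generic, that space has dimension at least $|S|+2$.

Lemma 5.2 now gives $R$ independent points of $Z$ whose span contains no other point of $Z$. By (5.5), they form an exclusive set. Finally, (5.1) gives $N-R=k+\kappa+2\le\nu'+13J$. ∎

### 5.3. Proof of the main theorem, and examples.

*Proof of Theorem 2.2.* Part (i) follows from Lemmas 3.1 and 3.2 and from Theorem 5.3 with $J=I$. Part (ii) follows from Lemma 3.1 and Theorem 3.3, after enlarging the constant.

For (iii), order the modes such that $I_1\ge\cdots\ge I_m$, and fix an integer $p\ge2$. Apply Theorem 3.3 to the first $\min(p,m)$ modes. Together with Lemma 3.2, this gives

$$\sum_{j\le\min(p,m)}(I_j-1)\le\nu_p:=\nu+C\log I,$$

where $C$ depends only on $p$. If $m\le p$, then $\delta\le\nu_p+1$ by (2.2). Otherwise, apply Theorem 5.3 with $J=I_p\le1+\nu_p/p$. In both cases,

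$$\nu-1\le\delta\le\Big(1+\frac{13}p\Big)(\nu+C\log I)+13 .$$

Since $\nu\ge I$ and $p$ is arbitrary, this proves (iii). ∎

Table 1 compares the three thresholds for equal dimensions. We use $\nu=2$ for $I=2$ and $\nu=4$ for $I=4$. These values are attained by multiplying complex numbers and quaternions, respectively.

**Table 1.** *The smallest possible value of $N-R$, for $I_1=\cdots=I_{n-1}=I$ and $\operatorname{rank}(\mathbf A^{(n)})=R$.*

| $I$ | $n$ | Test of [21], by (2.1) | Complex uniqueness | Real uniqueness |
|---|---|---|---|---|
| 2 | 41 | more than $10^7$ | 40 or 41 | at most 28 |
| 2 | 101 | more than $10^{17}$ | 100 or 101 | at most 28 |
| 4 | 101 | more than $10^{39}$ | 300 or 301 | at most 56 |

## 6. Discussion.

We have located the largest rank of a unique real decomposition with linear independence in one mode to within $13I+1$, in terms of $\nu$. For bounded dimensions, the necessary condition $R\le N$ implied by [21, Lemma 3.1] is sharp up to a constant that does not depend on the order. The criterion of [21, Theorem 4.2] reads the same over both fields, but the ranges of $R$ in which it can hold differ by an amount that grows linearly in $n$.

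When $D>\nu+13I$, our examples have infinitely many complex decompositions and exactly one real decomposition. They belong to a set of measure zero [17]. The proof establishes their existence, and we make no claim about their numerical stability.

Two questions remain. Over the complex field, the analogue of $\nu$ equals $D+1$, and the deficiency is within one of it. We do not know whether $\delta-\nu$ is bounded by an absolute constant over the real field. We also do not know the growth of $\sup_n\nu$ for equal dimensions $I$. By Theorem 3.3 it is superlinear in $I$, and by Lemma 3.2 it is at most quadratic.
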